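# Asymptotically exact resolution and error of iterated Tikhonov regularization for Gaussian deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian deblurring with zero boundary conditions is a standard test for iterated Tikhonov methods, yet the Hölder source conditions used to analyse these methods exclude images with edges. We determine the actual error in the continuous model on a cube. The deterministic noise level $\delta$ tends to zero, and the blur width $\sigma$ stays bounded with $\ln(1/\sigma)=o(\ln(1/\delta))$. The main step is an explicit law, in terms of elliptic integrals, for the highest frequency that survives the blur at each interior point. For every bounded image of bounded variation that has edges, the squared error of nonstationary iterated Tikhonov regularization, with geometric parameters and the discrepancy principle, is asymptotic to an explicit integral over the edges. The same formula holds for the fast variant of the method. For fixed $\sigma$ the squared error has order $\ln\ln(1/\delta)/\ln(1/\delta)$, whereas Fourier analysis suggests $(\ln(1/\delta))^{-1/2}$. With one a-priori rule, both methods are asymptotically minimax, including the constant, on every Sobolev ball defined by the restriction norm.

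**Keywords** Ill-posed problems · Iterated Tikhonov regularization · Error estimates · Image deblurring · Superresolution

**Mathematics Subject Classification** 65J20 · 65R30 · 45C05 · 31A15

## 1 Introduction

We study the equation

$$Af=g^\delta,\qquad (Af)(x)=(2\pi\sigma^2)^{-d/2}\int_\Omega e^{-|x-y|^2/(2\sigma^2)}f(y)\,dy, \tag{1.1}$$

in $L^2(\Omega)$, where $\Omega=(-1,1)^d$. It models Gaussian blur with zero boundary conditions [3]. The image $f$ is real, and the data satisfy

$$g^\delta=Af+\eta,\qquad \|\eta\|\le\delta. \tag{1.2}$$

We consider iterations of the form

$$f_0^\delta=0,\qquad f_n^\delta=f_{n-1}^\delta+F_n(g^\delta-Af_{n-1}^\delta). \tag{1.3}$$

The nonstationary iterated Tikhonov method (NSIT), analysed by Hanke and Groetsch [2], uses $F_n=(A^2+\alpha_nI)^{-1}A$. Bechouat's fast variant (FNSIT) [1] adds the term $\alpha_n(A^2+\alpha_nI)^{-1}(A^2+\alpha_n^2I)^{-1}A$. Throughout, $\alpha_n=q^n$ with a fixed $q\in(0,1)$. For a fixed $\tau>1$, the discrepancy principle selects

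$$n^*=\min\{n\ge1:\ \|g^\delta-Af_n^\delta\|\le\tau\delta\}. \tag{1.4}$$

In [1], both methods are tested on a photograph and a text image under Gaussian blur. The error estimates there require $f\in R((A^*A)^s)$ for some $s>0$, which fails whenever $f$ has an edge. Logarithmic and general source conditions were treated by Mair [4], Hohage [5], and Nair, Schock and Tautenhahn [6]. Albani et al. [7] characterized convergence rates by the spectral tail of $f$. To apply these theories to an image, one must know what the spectral subspaces of $A$ contain. On the whole space the answer is given by the Fourier transform: the blur exceeds $\delta$ at frequencies below $\sqrt{2\ln(1/\delta)}/\sigma$. On a cube no explicit singular system is available.

It is classical that bounded support permits superresolution; see Slepian and Pollak [8] for band-limited kernels, and [9] for imaging. Widom [10] found the logarithmic eigenvalue asymptotics of fixed kernels on an interval, including the Gaussian. Meister [11] showed that compact support improves the logarithmic rates of statistical deconvolution, using an estimator built for that purpose. Smale and Zhou [12] gave logarithmic bounds for approximating Sobolev functions from a Gaussian kernel space. Polynomial eigenvectors appear in the limit of infinitely wide kernels [13]. An improved order for fixed $\sigma$ is therefore to be expected. To our knowledge, the local resolution of (1.1), its transition between narrow and wide blur, and the exact error of (1.3) have not been determined.

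We determine them in the regime

$$L:=\ln(1/\delta)\to\infty,\qquad \sigma=O(1),\qquad \ln(1/\sigma)=o(L). \tag{1.5}$$

No restriction is placed on $\sigma^2L$. We find an explicit cut-off frequency $\rho_L(x,\nu)$ at the point $x$ in the direction $\nu$ (Theorem 2.5). Let $f\in BV(\Omega)\cap L^\infty(\Omega)$ have jump set $J_f$, normal $\nu_f$ and one-sided limits $f^\pm$. We say that $f$ *has edges* if $\mathcal H^{d-1}(J_f)>0$. For such an image, both methods satisfy

$$\|f-f_{n^*}^\delta\|^2\sim\frac1\pi\int_{J_f}\frac{|f^+-f^-|^2}{\rho_L(x,\nu_f)}\,d\mathcal H^{d-1}, \tag{1.6}$$

uniformly over the noise in (1.2) (Theorem 4.2). For fixed $\sigma$ this becomes

$$\|f-f_{n^*}^\delta\|^2\sim\frac{\ln L}{\pi L}\int_{J_f}|f^+-f^-|^2\sum_{i=1}^d|\nu_{f,i}|\sqrt{1-x_i^2}\;d\mathcal H^{d-1}. \tag{1.7}$$

We also find the asymptotic minimax error on Sobolev balls, and an a-priori rule with which (1.3) attains it (Theorem 3.4).

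The proof uses an extremal function of the kind familiar from potential theory with external fields [14], and the standard construction of peak functions by Hörmander's $\bar\partial$-estimate [15]. Lemma 3.1 is a frequency-localized relative of the jump detection formula of Poliakovsky [16].

Section 2 proves the resolution law. Section 3 derives the error under a-priori stopping, and Sect. 4 treats the rule (1.4). Section 5 evaluates the formulas in examples, and Sect. 6 concludes.

## 2 The resolution of the blurring operator

For $h\in L^2(\Omega)$ write $\hat h(\xi)=\int_\Omega h(x)e^{-ix\cdot\xi}dx$. Then

$$\langle Ah,h\rangle=(2\pi)^{-d}\int e^{-\sigma^2|\xi|^2/2}|\hat h(\xi)|^2d\xi. \tag{2.1}$$

Thus the eigenvalues of the compact self-adjoint operator $A$ lie in $(0,1]$. For $\ell\ge0$, let $P_\ell$ be the spectral projection for the eigenvalues greater than $e^{-\ell}$, and put $Q_\ell=I-P_\ell$. A function on $\mathbb R^d$ is restricted to $\Omega$ before these projections are applied. Since $A$ is the tensor power of the one-dimensional operator, the one-dimensional projections satisfy

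$$\bigotimes_iP_{\ell_i}\le P_{\ell},\qquad \bigotimes_iQ_{\ell_i}\le Q_{\ell},\qquad \ell=\ell_1+\dots+\ell_d. \tag{2.2}$$

### 2.1 The cut-off frequency

Let $K,E$ be the complete elliptic integrals of modulus $k\in(0,1)$, and $K',E'$ those of modulus $\sqrt{1-k^2}$. Define

$$c_k=\frac{k^2K}{K-E},\qquad \beta=\frac{\pi}{K-E},\qquad \mu=c_kK'-E',\qquad \kappa=\beta\mu, \tag{2.3}$$

$$X_k(z)=z\int_0^{1/z}\psi_k(y)\,dy,\qquad \psi_k(y)=\frac{1-c_ky^2}{\sqrt{(1-y^2)(1-k^2y^2)}}. \tag{2.4}$$

The integral formulas for $K$ and $K-E$ give $c_k>1$ and $\int_0^1\psi_k=0$. The quotients $(1-c_ky^2)/(1-y^2)$ and $(1-c_ky^2)/(1-k^2y^2)$ decrease strictly on $(0,1)$ and have the same sign. Hence their signed geometric mean $\psi_k$ decreases strictly. As $X_k(p)$ is the mean of $\psi_k$ over $(0,1/p)$, it increases strictly from $0$ to $1$ on $[1,\infty)$.

We have $c_k\to2$ as $k\to0$ and $c_k\to1$ as $k\to1$. Thus $X_k$, which is even and holomorphic in $|z|>1$, extends continuously to $k\in[0,1]$, with

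$$X_0(z)=\sqrt{1-z^{-2}},\qquad X_1(z)=1.$$

With the convention $X_1^{-1}=1$, the inverse $X_k^{-1}(x)$ is continuous for $(k,x)\in[0,1]\times[0,1)$.

**Lemma 2.1** *For $0<k<1$ we have $\beta k^2/2\le\mu\le\beta/2$. Given $\sigma>0$, put*

$$\ell=\frac\kappa{\sigma^2},\qquad b=\frac\beta{\sigma^2},\qquad V(\xi)=\Big(\ell-\frac{\sigma^2\xi^2}2\Big)_+,\qquad \omega=\frac1{1+\sigma\sqrt{2\ell}\,(1+\ell)}.$$

*There is a continuous subharmonic function $U$ on $\mathbb C$, with $U(\bar z)=U(z)$ and $U-|\operatorname{Im}z|$ bounded, that has the following properties.*

(i) *$U\le-V/2$ on $\mathbb R$, with equality on $\Sigma=\{\xi\in\mathbb R:|\xi|\le kb\text{ or }|\xi|\ge b\}$, and $U$ is harmonic off $\Sigma$.*

(ii) *$U(\xi)=0$ for real $|\xi|\ge b$, and $\partial U/\partial(\operatorname{Im}z)=\operatorname{Re}X_k(z/b)$ for $|z|>b$, $\operatorname{Im}z>0$.*

(iii) *For $0<t<1$ there is $c(t)>0$, depending only on $t$, such that $U\le-c(t)\min(b,\ell)$ on $[-tb,tb]$.*

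(iv) *$U(z)\le|\operatorname{Im}z|$ everywhere, and $U(z)\le3-V(\xi)/2$ if $\xi\in\mathbb R$ and $|z-\xi|\le\omega$.*

(v) *If $v$ is subharmonic on $\mathbb C$, $v-|\operatorname{Im}z|$ is bounded above, and $v\le-V/2$ on $\mathbb R$, then $v\le U$.*

**Proof** In the upper half-plane let $R(z)=\sqrt{(z^2-k^2)(z^2-1)}$, with $R(z)\sim z^2$ at infinity. Its boundary values on $(1,\infty)$, $(k,1)$ and $(-k,k)$ are $|R|$, $i|R|$ and $-|R|$. Put

$$W(z)=z\int_z^\infty\frac{t^2-c_k}{t^2R(t)}\,dt,\qquad u(z)=\operatorname{Im}\int_1^zW(t)\,dt.$$

The first integrand has a double pole without residue at $0$, so $W$ is continuous in the closed half-plane. Also $W(-\bar z)=\overline{W(z)}$, so $u$ is even on $\mathbb R$. The substitution $t=1/y$ gives $W=X_k$ for $|z|>1$. In particular $W(1)=0$ and $W=1+O(z^{-2})$. The horizontal and vertical derivatives of $u$ are $\operatorname{Im}W$ and $\operatorname{Re}W$, and $u=0$ on $[1,\infty)$.

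We use the standard integrals

$$\int_k^1\frac{dt}{|R|}=K',\qquad\int_k^1\frac{t^2dt}{|R|}=E',\qquad\int_k^1\frac{dt}{t^2|R|}=\frac{E'}{k^2}.$$

For $k\le p\le1$,

$$W(p)=ipG(p),\qquad G(p)=\int_p^1\frac{c_k-t^2}{t^2|R(t)|}\,dt.$$

Legendre's relation $KE'+EK'-KK'=\pi/2$ gives $G(k)=\beta/2$, and hence $0\le G\le\beta/2$. For $0<p<k$,

$$W(p)=\frac{i\beta p}2+p\int_p^k\frac{c_k-t^2}{t^2|R(t)|}\,dt.$$

Integration by parts yields $u(k)=-\int_k^1pG(p)\,dp=\beta k^2/4-\mu/2$. Therefore

$$u(p)=\frac{\beta p^2}4-\frac\mu2\ \text{ on }[0,k],\qquad u(p)\le\min\Big(0,\frac{\beta p^2}4-\frac\mu2\Big)\ \text{ on }[k,1].$$

Taking $p=k$ and $p=1$ proves the bounds for $\mu$.

Extend $u$ by $u(\bar z)=u(z)$. Its distributional Laplacian is the measure $2\operatorname{Re}W(p)\,dp$ on $\mathbb R$, which is nonnegative and vanishes for $k<|p|<1$. Thus $U(z)=b\,u(z/b)$ is subharmonic, has the stated growth, and satisfies (i) and (ii).

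For (iii), put $t'=(1+t)/2$ and note that $u$ increases on $[0,1]$. If $k\le t'$, the bound $G(p)\ge\int_p^1(1-y^2)dy$ gives $u(t)\le u(t')\le-c(t)$. If $k>t'$, then $\beta/2\le\mu/k^2$ gives $u(t)\le-\frac\mu2(1-t^2/t'^2)$. Since $b\mu=\ell$, (iii) follows.

In the upper half-plane, $U-\operatorname{Im}z$ is the Poisson integral of boundary values that are at most $-V/2\le0$. The function $V$ has Lipschitz constant $D=\sigma\sqrt{2\ell}$ and takes values in $[0,\ell]$, so $|V(\zeta+y)-V(\zeta)|\le\sqrt{D\ell|y|}$. Consequently

$$U(\zeta+it)\le|t|-V(\zeta)/2+\sqrt{D\ell|t|},$$

which gives (iv).

Finally, $v-U$ is subharmonic and bounded above on $\mathbb C\setminus\Sigma$, with upper limit at most zero at every point of $\Sigma$. The extended maximum principle [17, Sect. 3.6] allows the exceptional boundary point $\infty$, and proves (v). □

**Lemma 2.2** *The function $\kappa$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. For $|x|<1$ and $\ell>0$ define*

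$$b(x,\ell)=\frac{\beta(k)}{\sigma^2}\,X_k^{-1}(|x|),\qquad\text{where }\kappa(k)=\sigma^2\ell. \tag{2.5}$$

*Then $b$ is continuous and increasing in $|x|$, and $b(x,\cdot)$ is an increasing bijection of $(0,\infty)$. Locally uniformly in $x$,*

$$b(x,\ell)\sim\frac{\sqrt{2\ell}}\sigma\quad(\sigma^2\ell\to0),\qquad b(x,\ell)\sim\frac{\ell}{\ln(\sigma^2\ell)\sqrt{1-x^2}}\quad(\sigma^2\ell\to\infty). \tag{2.6}$$

**Proof** The function $\beta$ decreases strictly. As $k\to1$ we have $\beta\to0$ and, by Lemma 2.1, $\kappa\sim\beta^2/2$. As $k\to0$ we have $\beta\sim4/k^2$ and $\mu\sim2\ln(1/k)$, so $\kappa\sim\beta\ln\beta$.

Take $\sigma=1$ and two moduli with $\kappa_1\le\kappa_2$. Property (v) gives $U_2\le U_1$. If $\kappa_1=\kappa_2$, then $U_1=U_2$. Their Laplacians then have the same support, so the moduli agree. Thus the continuous function $\kappa$ is injective, and its limits show that it is a decreasing bijection. The relations (2.6) follow from these limits and the continuity of $X_k^{-1}$.

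If $\kappa_1<\kappa_2$, then $\beta_1<\beta_2$. The function $U_2-U_1$ is negative and harmonic in the upper half-plane and vanishes on $(\beta_2,\infty)$. Hopf's lemma and (ii) give $X_{k_2}(\xi/\beta_2)<X_{k_1}(\xi/\beta_1)$ for $\xi>\beta_2$. Hence $b(x,\cdot)$ increases strictly, and it is onto by (2.6). □

For $d=1$, define $\Lambda(x,\xi)$ by $b(x,\Lambda)=|\xi|$, with $\Lambda(x,0)=0$. In general put

$$\Lambda(x,\xi)=\sum_{i=1}^d\Lambda(x_i,\xi_i),\qquad x\in\Omega,\ \xi\in\mathbb R^d.$$

For a unit vector $\nu$, the *cut-off frequency* $\rho_\ell(x,\nu)$ is the unique positive solution $\rho$ of

$$\Lambda(x,\rho\nu)=\ell. \tag{2.7}$$

### 2.2 The resolution law

From now on we assume (1.5) and put $N=b(0,L)$. A quantity is called *negligible* if it is $O(N^{-j})$ for every $j$. By (2.6),

$$c\sqrt L/\sigma\le N\le C(\sqrt L/\sigma+L).$$

Hence $N\to\infty$, $L+\sigma^{-2}=O(N^2)$ and $\ln N=o(L)$. In particular, every positive power of $\delta$ is negligible.

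An asymptotic assertion holds if every sequence satisfying (1.5) has a subsequence along which it holds. In the lemmas and proofs we may therefore assume that $\sigma^2L$ converges in $[0,\infty]$. Lemma 2.2 then gives the locally uniform limits

$$\frac{b(x,\theta L)}N\to B(x,\theta),\qquad\frac{\Lambda(x,Np)}L\to\lambda(x,p). \tag{2.8}$$

Here $B$ is continuous and $B(x,\cdot)$ is an increasing bijection of $(0,\infty)$. In the two extreme cases it equals $\sqrt\theta$ and $\theta/\sqrt{1-x^2}$. The function $\lambda$ is obtained from $B$ as $\Lambda$ is from $b$. It is continuous, increases strictly from $0$ to $\infty$ along rays in $p$, and satisfies $\lambda(x,p)\le\lambda(0,p)$.

When Lemma 2.1 is used at a level $\ell=\theta L$ with fixed $\theta>0$, its number $b$ is comparable to $N$, and $1/\omega=O(N^3)$. We write $m(D/N)$ for the Fourier multiplier $m(\xi/N)$ on $\mathbb R^d$.

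**Lemma 2.3** (i) *Let $d=1$, $h\in R(Q_\ell)$ and $\|h\|=1$. Then*

$$\int_{-\omega}^\omega|\hat h(z+y)|^2dy\le4\pi e\cdot e^{2U(z)},\qquad z\in\mathbb C. \tag{2.9}$$

(ii) *For any $d$, let $m$ be bounded, with compact support in $\{p:\lambda(0,p)<\theta\}$. Then the norm of $Q_{\theta L}\,m(D/N):L^2(\mathbb R^d)\to L^2(\Omega)$ is negligible.*

**Proof** By (2.1),

$$\int|\hat h|^2e^V\le2\pi\big(1+e^\ell\langle Ah,h\rangle\big)\le4\pi.$$

For real $z$, the left side $I(z)$ of (2.9) is therefore at most $4\pi e\cdot e^{-V(z)}$. Since $I$ is the squared norm of a vector-valued entire function, $v=\frac12\ln(I/(4\pi e))$ is subharmonic. Moreover $|\hat h(z)|\le\sqrt2e^{|\operatorname{Im}z|}$. Lemma 2.1(v) now proves (i).

Together with Lemma 2.1(iii), this shows that for $\ell=\theta L$ and fixed $t<1$,

$$\int_{-tb}^{tb}|\hat h|^2\ \text{ is negligible, uniformly in }h. \tag{2.10}$$

By duality, (ii) holds in one dimension for the indicator of $[-tB(0,\theta),tB(0,\theta)]$. By (2.2) it holds for the indicator of any box $\prod_i[-tB(0,\theta_i),tB(0,\theta_i)]$ with $t<1$, $\theta_i>0$ and $\sum\theta_i=\theta$. Finitely many such boxes cover the support of $m$, which proves (ii). □

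We next locate in the spectrum of $A$ the wave packets

$$\varphi_{x,\xi}(y)=\exp\big(-\sqrt N\,|y-x|^2/2+i\xi\cdot y\big).$$

**Lemma 2.4** *Let $d=1$, $x\to x_0\in(-1,1)$, $\xi/N\to p\in\mathbb R$ and $\theta>0$.*

(i) *If $\lambda(x_0,p)<\theta$, then $\|Q_{\theta L}\varphi_{x,\xi}\|$ is negligible.*

(ii) *If $\lambda(x_0,p)>\theta$, then $\|P_{\theta L}\varphi_{x,\xi}\|$ is negligible.*

**Proof** Write $\varphi=\varphi_{x,\xi}$. Its Fourier transform over $\mathbb R$ satisfies

$$|\hat\varphi(\zeta+it)|\le C\exp\Big(\frac{t^2-(\zeta-\xi)^2}{2\sqrt N}+xt\Big). \tag{2.11}$$

Choose $\theta'$ strictly between $\theta$ and $\lambda(x_0,p)$ such that $p_0=|p|/B(0,\theta')\ne1$. Apply Lemma 2.1 at the level $\ell=\theta'L$. Then $|\xi|/b\to p_0$, and the modulus $k$ converges in $[0,1]$. Let $X$ be the limit of $X_k$. By (2.5), $p_0<X^{-1}(|x_0|)$ in case (i), and $p_0>X^{-1}(|x_0|)$ in case (ii). Whenever $p_0>1$, Lemma 2.1(ii) gives

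$$U(z)=(X(p_0)+o(1))\,|\operatorname{Im}z|\qquad\text{uniformly for }|z-\xi|\le2N^{3/4}. \tag{2.12}$$

(i) We estimate $\langle h,\varphi\rangle$ for a unit vector $h\in R(Q_\ell)$. If $p_0<1$, it is negligible by (2.10) and (2.11).

If $p_0>1$, then $2\varepsilon:=|x_0|-X(p_0)>0$. Shifting the contour to the height $t=\varepsilon\sqrt N\operatorname{sign}x_0$ gives

$$2\pi\langle h,\varphi\rangle=\int\hat h(\zeta+it)\,\overline{\hat\varphi(\zeta-it)}\,d\zeta.$$

The part with $|\zeta-\xi|>N^{3/4}$ is negligible, by (2.11) and $|\hat h(\zeta+it)|\le\sqrt2e^{|t|}$. By (2.9), (2.11) and (2.12), the remaining part is at most

$$N^C\exp\big(|t|\,(X(p_0)-|x_0|+\varepsilon/2+o(1))\big)\le N^Ce^{-\varepsilon^2\sqrt N}.$$

Since $Q_{\theta L}\le Q_\ell$, this proves (i).

(ii) Now $p_0>1$ and $2\varepsilon:=X(p_0)-|x_0|>0$. We construct a function supported in $[-1,1]$ that is close to $\varphi$ and has very small blur.

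Let $\chi:\mathbb C\to[0,1]$ be a smooth cut-off with uniformly bounded gradient, equal to $1$ for $|z-\xi|\le\varepsilon\sqrt N/2$ and to $0$ for $|z-\xi|\ge\varepsilon\sqrt N$. On the annulus between these radii, $t=\operatorname{Im}z$ satisfies $\varepsilon|t|\ge t^2/\sqrt N$. With $\tilde U=(1-2/N)U$, (2.11) and (2.12) therefore give there

$$|\hat\varphi(z)|e^{-\tilde U(z)}\le Ce^{-|z-\xi|^2/(2\sqrt N)}\le Ce^{-\varepsilon^2\sqrt N/8}.$$

Put

$$S(z)=\Big(\frac{\sin((z-\xi)/N)}{(z-\xi)/N}\Big)^2.$$

Then $|S|\le e^{2|\operatorname{Im}z|/N}$ everywhere, $|S|\ge1/2$ on the support of $\chi$, and $|S|(1+|z|^2)\le CN^2$ in the strip $|\operatorname{Im}z|\le1$.

Hörmander's theorem [15, Theorem 4.4.2] states that for subharmonic $\Phi$ on $\mathbb C$, the equation $\bar\partial w=v$ has a solution with

$$\int|w|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|v|^2e^{-\Phi},$$

provided that the right side is finite. Take $\Phi=2\tilde U$ and $v=\hat\varphi\,\bar\partial\chi/S$. Then

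$$\int_{\mathbb C}|w|^2e^{-2\tilde U}(1+|z|^2)^{-2}\ \text{ is negligible}, \tag{2.13}$$

and $F=\chi\hat\varphi-Sw$ is entire.

By (2.11), (2.13) and $U\le|\operatorname{Im}z|$, the entire function $F-\hat\varphi$ has negligible $L^2$ norm on the strip $|\operatorname{Im}z|\le1$. The submean inequality gives the same on $\mathbb R$. Applied to $w$ for large $|z|$, that inequality also shows that $F$ has exponential type at most $1$. By the Paley–Wiener theorem, $F=\hat h$ with $h\in L^2(-1,1)$, and $\|h-\varphi\|$ is negligible.

For real $|\zeta|\le b$, the disc $|z-\zeta|\le\omega$ misses the support of $\chi$. The submean inequality on this disc, (2.13) and Lemma 2.1(iv) give

$$|F(\zeta)|^2\le N^{-1}e^{-(1-2/N)V(\zeta)}$$

for large $N$. For $|\zeta|\ge b$ we have $e^{-\sigma^2\zeta^2/2}\le e^{-\ell}$, because $\mu\le\beta/2$. Hence (2.1) yields $\langle Ah,h\rangle\le Ce^{-(1-2/N)\ell}$. Since $\theta<\theta'$, the quantity $\|P_{\theta L}h\|^2\le e^{\theta L}\langle Ah,h\rangle$ is negligible. This proves (ii). □

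The next theorem is the resolution law. It says that $A$ damps a pattern of frequency $\xi$ near the point $x$ by the factor $e^{-\Lambda(x,\xi)+o(L)}$, apart from a negligible component.

**Theorem 2.5** *Assume (1.5). Fix $a\in C_c^\infty(\Omega)$ and $\theta,\varepsilon,C_0>0$, and put $a_\xi(y)=a(y)e^{i\xi\cdot y}$. The following hold uniformly for $|\xi|\le C_0N$.*

(i) *If $\Lambda(x,\xi)\le(\theta-\varepsilon)L$ on $\operatorname{supp}a$, then $\|Q_{\theta L}a_\xi\|$ is negligible.*

(ii) *If $\Lambda(x,\xi)\ge(\theta+\varepsilon)L$ on $\operatorname{supp}a$, then $\|P_{\theta L}a_\xi\|$ is negligible.*

**Proof** We first prove both assertions for $\varphi_{x,\xi}$, uniformly in $x\in\operatorname{supp}a$. By compactness we may assume that $x\to x_0$ and $\xi/N\to p$. Put $\lambda_i=\lambda(x_{0,i},p_i)$.

In case (i), choose $\theta_i>\lambda_i$ with sum $\theta$. The packet is a tensor product, so by Lemma 2.4 it differs negligibly from its image under $\bigotimes P_{\theta_iL}$. In case (ii), take $\theta_i=\theta\lambda_i/\sum_j\lambda_j$ and use $\bigotimes Q_{\theta_iL}$ in the same way, noting that $Q_0=I$. In both cases (2.2) gives the assertion for the packet.

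Now fix $J$ and put

$$a^J=\sum_{j<J}\frac1{j!}\Big(\frac{-\Delta}{2\sqrt N}\Big)^ja.$$

This function is uniformly bounded and supported in $\operatorname{supp}a$. Plancherel's theorem and the inequality $|1-e^{-t}\sum_{j<J}t^j/j!|\le t^J$ for $t\ge0$ give

$$a_\xi=\Big(\frac{\sqrt N}{2\pi}\Big)^{d/2}\int a^J(x)\,\varphi_{x,\xi}\,dx+O(N^{-J/2})\quad\text{in }L^2.$$

Since $J$ is arbitrary, the theorem follows. □

## 3 Error estimate

For $f\in BV(\Omega)\cap L^\infty(\Omega)$ define

$$\mathcal E_\ell(f)=\frac1\pi\int_{J_f\cap\Omega}\frac{|f^+-f^-|^2}{\rho_\ell(x,\nu_f(x))}\,d\mathcal H^{d-1}(x). \tag{3.1}$$

By reflection and a smooth cut-off, we extend $f$ to a bounded, compactly supported function in $BV(\mathbb R^d)$ with $|Df|(\partial\Omega)=0$. We keep the name $f$ for this extension. Averaging the bound $\|f(\cdot+y)-f\|^2\le C|y|$ over $|y|\le1/T$ shows that

$$\|\mathbf 1_{\{|D|>T\}}f\|^2\le C/T,\qquad T>0. \tag{3.2}$$

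Define a Radon measure $\Gamma$ on $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ by

$$\int\phi\,d\Gamma=\frac1{2\pi}\int_{J_f}|f^+-f^-|^2\int_{\mathbb R}\phi(x,t\nu_f(x))\,\frac{dt}{t^2}\,d\mathcal H^{d-1}(x).$$

By a *symbol* we mean a finite sum $\phi=\sum a_j(x)m_j(p)$ with $a_j\in C_c^\infty(\mathbb R^d)$ and $m_j\in C_c^\infty(\mathbb R^d\setminus\{0\})$. We put $T_\phi=\sum a_j\,m_j(D/N)$.

**Lemma 3.1** *For every symbol, $N\|T_\phi f\|^2_{L^2(\mathbb R^d)}\to\int|\phi|^2d\Gamma$.*

**Proof** Put $v_j=m_j(D/N)f$. It suffices to show that

$$N\int a\,v_1\bar v_2\,dx\to\int a\,m_1\bar m_2\,d\Gamma,\qquad a\in C_c^\infty(\mathbb R^d).$$

Let $\Psi$ and $\Theta$ be the vector-valued Schwartz functions with Fourier transforms $-im_2(p)p/|p|^2$ and $im_1(p)\overline{m_2(p)}p/|p|^2$. Write $\Psi_N=N^d\Psi(N\cdot)$, and likewise $\Theta_N$. Then $Nv_2=\Psi_N*Df$. Since $v_1$ is uniformly bounded and $a$ is Lipschitz, Fubini's theorem gives

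$$N\int a\,v_1\bar v_2\,dx=\int a\,(\Theta_N*f)\cdot dDf+O(1/N).$$

By [18, Lemma 3.76 and Theorem 3.78], $|Df|$-almost every point is a point of approximate continuity or a jump point, and $Df=(f^+-f^-)\nu_f\mathcal H^{d-1}$ on $J_f$. Since $\int\Theta=0$, the bounded functions $\Theta_N*f$ tend to zero at points of the first kind. At a jump point with normal $\nu$ they tend to

$$(f^+-f^-)\int_{y\cdot\nu<0}\Theta(y)\,dy=\frac{f^+-f^-}{2\pi}\int_{\mathbb R}\frac{\hat\Theta(t\nu)}{it}\,dt=\frac{f^+-f^-}{2\pi}\,\nu\int_{\mathbb R}(m_1\bar m_2)(t\nu)\,\frac{dt}{t^2}.$$

Dominated convergence finishes the proof. □

**Lemma 3.2** *For every $\theta>0$, both $N\|Q_{\theta L}f\|^2$ and $N\mathcal E_{\theta L}(f)$ converge to*

$$Z(\theta)=\Gamma\{(x,p):x\in\Omega,\ \lambda(x,p)>\theta\}.$$

*The function $Z$ is finite and continuous. If $f$ has edges, it is positive and strictly decreasing.*

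**Proof** By (2.8), $\rho_{\theta L}(x,\nu)/N$ tends to the root $\varrho_\theta$ of $\lambda(x,\varrho\nu)=\theta$. This root is continuous and strictly increasing in $\theta$. Also $\rho_{\theta L}\ge b(0,\theta L/d)\ge cN$. Since $\int_{|t|>\varrho}t^{-2}dt=2/\varrho$, dominated convergence gives the assertions about $\mathcal E$ and $Z$.

Consider the open sets

$$O_\pm=\{(x,p):x\in\Omega,\ p\ne0,\ \pm(\lambda(x,p)-\theta)>0\}.$$

Choose a smooth partition of unity $1=m_0+m+m_\infty$ on $\mathbb R^d$ with three properties:

- $m_0$ equals $1$ near $0$ and has compact support in $\{\lambda(0,\cdot)<\theta\}$;
- $m$ has compact support;
- $m_\infty$ vanishes for $|p|\le T$, where $T$ is large.

By Lemma 2.3(ii), $Q_{\theta L}m_0(D/N)f$ is negligible. By (3.2), $\sqrt N\|m_\infty(D/N)f\|\le CT^{-1/2}$.

Let $\varepsilon>0$. Choose symbols $\phi_\pm$ within $\varepsilon$ of $m\mathbf 1_{O_\pm}$ in $L^2(\Gamma)$, each of whose terms has compact support in $O_\pm$. The measure $\Gamma$ gives no mass to $\{x\in\partial\Omega\}$ or to $\{\lambda=\theta\}$. Hence there is $a\in C_c^\infty(\mathbb R^d)$, equal to $1$ on $\Omega$, with

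$$\|am-\phi_+-\phi_-\|_{L^2(\Gamma)}\le3\varepsilon.$$

Integrating Theorem 2.5 over the frequency shows that $Q_{\theta L}T_{\phi_-}f$ and $P_{\theta L}T_{\phi_+}f$ are negligible. Lemma 3.1, applied to $am-\phi_+-\phi_-$, now gives

$$\limsup\sqrt N\,\|Q_{\theta L}f-T_{\phi_+}f\|\le3\varepsilon+CT^{-1/2}.$$

By the same lemma, $\sqrt N\|T_{\phi_+}f\|\to\|\phi_+\|_{L^2(\Gamma)}$. Since $m_0=0$ on $O_+$, this limit differs from $\sqrt{Z(\theta)}$ by at most $\varepsilon+CT^{-1/2}$. Let $\varepsilon\to0$ and $T\to\infty$. □

A Hölder source condition would make $\|Q_Lf\|$ negligible for fixed $\sigma$. Lemma 3.2 thus confirms that no bounded $BV$ image with edges satisfies one.

We turn to the iteration. One FNSIT step equals two Tikhonov steps with parameters $\alpha_n$ and $\alpha_n^2$ [1, (2.2)]. Let $\alpha$ run through $q,\dots,q^n$ for NSIT, and through this list followed by $q^2,q^4,\dots,q^{2n}$ for FNSIT. Put

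$$r_n(t)=\prod_\alpha\frac\alpha{\alpha+t^2},\qquad\gamma_n=\sum_\alpha\frac1\alpha.$$

Then $\gamma_n\le(1+q^{-2})\gamma_{n-1}$ for $n\ge2$, and

$$(1-\gamma_nt^2)_+\le r_n(t)\le\frac1{1+\gamma_nt^2}. \tag{3.3}$$

Since $f_n^\delta=A^{-1}(I-r_n(A))g^\delta$ and $(1-r_n(t))/t\le\sqrt{\gamma_n}$, we have

$$g^\delta-Af_n^\delta=r_n(A)g^\delta,\qquad\|f-f_n^\delta-r_n(A)f\|\le\sqrt{\gamma_n}\,\delta. \tag{3.4}$$

**Theorem 3.3** *Assume (1.5), and let $f\in BV(\Omega)\cap L^\infty(\Omega)$. Suppose that $n$ is chosen so that $\ln\gamma_n\sim2\theta L$ for some $\theta\in(0,1]$ and $\gamma_n\delta^2$ is negligible. Then NSIT and FNSIT satisfy, uniformly over the noise,*

$$\|f-f_n^\delta\|^2=\mathcal E_{\theta L}(f)+o(1/N).$$

**Proof** Let $0<\theta_1<\theta<\theta_2$. By (3.3), $r_n(t)$ is negligible for $t>\delta^{\theta_1}$, and $1-r_n(t)$ is negligible for $t\le\delta^{\theta_2}$. With (3.4) we obtain

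$$\|Q_{\theta_2L}f\|-\epsilon_\delta\le\|f-f_n^\delta\|\le\|Q_{\theta_1L}f\|+\epsilon_\delta, \tag{3.5}$$

where $\epsilon_\delta$ is negligible, uniformly for $f$ in bounded subsets of $L^2(\Omega)$. Apply Lemma 3.2 and let $\theta_1,\theta_2\to\theta$. □

Since $\ln N=o(L)$, the hypotheses hold with $\theta=1$ for the a-priori rule

$$n=\min\big\{j:\ \gamma_j\ge\delta^{-2}e^{-\sqrt{L\ln N}}\big\}. \tag{3.6}$$

This rule uses no information on smoothness. To state its optimality, let $\|f\|_s$ be the restriction norm of $H^s(\Omega)$, that is, the infimum of $\|(I-\Delta)^{s/2}\tilde f\|_{L^2(\mathbb R^d)}$ over all extensions $\tilde f$ of $f$. Put

$$\rho_*=\min_{|\nu|=1}\rho_L(0,\nu).$$

**Theorem 3.4** *Assume (1.5), and fix $s,M>0$. Then*

$$\inf_{\mathcal R}\ \sup_{\|f\|_s\le M,\ \|\eta\|\le\delta}\|f-\mathcal R(Af+\eta)\|\sim M\rho_*^{-s},$$

*where the infimum is over all maps $\mathcal R:L^2(\Omega)\to L^2(\Omega)$. The worst-case errors of NSIT and FNSIT with the rule (3.6) have the same asymptotics.*

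**Proof** By (2.8), $\rho_*/N$ tends to $\varrho_*=\min\{|p|:\lambda(0,p)=1\}$. Let $0<\varepsilon<1$. The closed ball of radius $(1-\varepsilon)\varrho_*$ lies in $\{\lambda(0,\cdot)<\theta_1\}$ for some $\theta_1<1$. Apply Lemma 2.3(ii) to the indicator of this ball and to a minimal extension of $f$. This gives

$$\sup_{\|f\|_s\le M}\|Q_{\theta_1L}f\|\le(1+o(1))\,M\big((1-\varepsilon)\rho_*\big)^{-s}. \tag{3.7}$$

With (3.5), the upper bound follows.

For the lower bound we need the inverse estimate

$$\|v\|_s\le N^C\|v\|,\qquad v\in R(P_{\theta L}), \tag{3.8}$$

for fixed $\theta$. Write $v=Aw$ with $\|w\|\le e^{\theta L}\|v\|$. The kernel of $A$ is a multiple of $e^{-t}$, where $t=|x-y|^2/(2\sigma^2)=O(N^2)$. Replace $e^{-t}$ by its Taylor polynomial of degree $\lceil N^3\rceil$. The remainder of the kernel and its $x$-derivatives up to a fixed order $j\ge s$ are $O(e^{-N^3})$ on $\Omega\times\Omega$, while $L=O(N^2)$. Thus $v$ is the sum of a polynomial of degree $O(N^3)$ and a function whose $C^j$ norm is at most $\|v\|$. Markov's inequality in $L^2(\Omega)$ proves (3.8).

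Choose $p$ and $\theta$ with $|p|=(1+\varepsilon)\varrho_*$ and $\lambda(0,p)>\theta>1$. Choose a real nonzero $a\in C_c^\infty(\Omega)$ with $\lambda(x,p)>\theta$ on its support, and put

$$\varphi(x)=a(x)\cos(Np\cdot x),\qquad h=Q_{\theta L}\varphi.$$

By Theorem 2.5(ii) and (3.8), $\|h-\varphi\|_s$ is negligible. Hence $\|h\|_s\le(1+o(1))(N|p|)^s\|h\|$.

The two images $\pm Mh/\|h\|_s$ have blur of norm at most $M\delta^\theta\le\delta$, so both are compatible with the data $g^\delta=0$. On one of them, any method has error at least

$$M\|h\|/\|h\|_s\ge(1-o(1))\,M\big((1+\varepsilon)\rho_*\big)^{-s}.$$

Let $\varepsilon\to0$. □

## 4 A-posteriori regularization parameter choice

The index $n^*$ in (1.4) is finite, because $A$ is injective and hence $r_n(A)\to0$ strongly. The usual estimate bounds the propagated noise by a multiple of the spectral tail of $f$, which would lose the constant in (1.6). The next lemma bounds it by the part of $f$ in a thin spectral layer.

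**Lemma 4.1** *Let $\|f\|\le M$ and $0<\varepsilon,\delta<1$. Put $e_1=\|Q_{(1-\varepsilon)L}f\|$ and $e_2=\|Q_{(1+\varepsilon)L}f\|$. With a constant $C=C(q,\tau,M)$, we have $\gamma_{n^*}\delta^2\le C$ and*

$$\sqrt{\gamma_{n^*}}\,\delta\le C\Big(\sqrt{e_1^2-e_2^2}+\delta^{\varepsilon/2}\Big),\qquad e_2-C\delta^\varepsilon\le\|r_{n^*}(A)f\|\le e_1+C\delta^\varepsilon. \tag{4.1}$$

**Proof** The bounds on $\gamma_{n^*}$ are clear if $n^*=1$. Otherwise put $\gamma=\gamma_{n^*-1}$ and $y=\sqrt\gamma\,\delta$. By (1.4) and (3.4), $(\tau-1)\delta\le\|Ar_{n^*-1}(A)f\|$. Thus (3.3) gives

$$(\tau-1)y\le\big\|\sqrt\gamma A(I+\gamma A^2)^{-1}f\big\|\le M/2.$$

Split the spectrum at $\delta^{1+\varepsilon}$ and $\delta^{1-\varepsilon}$, and use $t/(1+t^2)\le\min(t,1/2,1/t)$. We obtain

$$(\tau-1)y\le My\delta^\varepsilon+\tfrac12\sqrt{e_1^2-e_2^2}+M\delta^\varepsilon/y.$$

Either $y\le\delta^{\varepsilon/2}$, or the last term is at most $M\delta^{\varepsilon/2}$. Since $\gamma_{n^*}\le(1+q^{-2})\gamma$, both bounds on $\gamma_{n^*}$ follow.

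Next, (1.4) gives $\|Ar_{n^*}(A)f\|\le(\tau+1)\delta$. Hence

$$\|P_{(1-\varepsilon)L}\,r_{n^*}(A)f\|\le(\tau+1)\delta^\varepsilon,$$

which proves the upper bound for $\|r_{n^*}(A)f\|$. The lower bound follows from $r_{n^*}(t)\ge1-C\delta^{2\varepsilon}$ for $t\le\delta^{1+\varepsilon}$. □

**Theorem 4.2** *Assume (1.5), and stop NSIT or FNSIT by the rule (1.4). The following hold uniformly over the noise in (1.2).*

(i) *For every $f\in BV(\Omega)\cap L^\infty(\Omega)$,*

$$\|f-f_{n^*}^\delta\|^2=\mathcal E_L(f)+o(1/N).$$

(ii) *If this $f$ has edges, then (1.6) holds. Moreover, $n^*\sim2L/\ln(1/q)$ for NSIT and $n^*\sim L/\ln(1/q)$ for FNSIT.*

(iii) *On every fixed ball of $H^s(\Omega)$, $s>0$, the error has the optimal order $O(\rho_*^{-s})$.*

**Proof** By (3.4), (4.1) and Lemma 3.2, every limit point of $\sqrt N\|f-f_{n^*}^\delta\|$ lies within $C\sqrt{Z(1-\varepsilon)-Z(1+\varepsilon)}$ of the interval

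$$\big[\sqrt{Z(1+\varepsilon)},\ \sqrt{Z(1-\varepsilon)}\,\big].$$

Letting $\varepsilon\to0$ proves (i). The same argument gives $N\|r_{n^*}(A)f\|^2\to Z(1)$.

If $f$ has edges, then $Z(1)>0$, and (1.6) follows. Suppose that $\ln\gamma_{n^*}\le2\theta L$ along a subsequence, with $0<\theta<1$. For $\theta<\theta'<1$, (3.3) would give

$$\liminf N\|r_{n^*}(A)f\|^2\ge Z(\theta')>Z(1),$$

a contradiction. Together with $\gamma_{n^*}\le C\delta^{-2}$, this shows that $\ln\gamma_{n^*}\sim2L$. Since $\gamma_n$ is comparable to $q^{-n}$ for NSIT and to $q^{-2n}$ for FNSIT, (ii) follows.

Finally, (iii) follows from (3.4), (3.7) and (4.1) with $\varepsilon=1-\theta_1$. □

## 5 Examples

The values in this section are evaluations of the asymptotic formulas above.

### 5.1 One-dimensional problems

**Example 5.1** For a unit step at $x_0\in(-1,1)$, Theorem 4.2 gives

$$\|f-f_{n^*}^\delta\|^2\sim\frac1{\pi\,b(x_0,L)}.$$

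The modulus $k=1/\sqrt2$ corresponds to $\sigma^2L\approx12.88$ and $\beta\approx6.24$. At the centre, the cut-off is then about $1.23$ times the Fourier value $\sqrt{2L}/\sigma$. Since $X_k(2)\approx0.90$, it is about $2.46$ times that value at $|x_0|\approx0.90$. An edge near the boundary is therefore restored more sharply than an edge at the centre.

### 5.2 Image deblurring

**Example 5.2** If $\sigma^2L\to0$, then $\rho_L(x,\nu)\sim\sqrt{2L}/\sigma$, and an image with edges satisfies

$$\|f-f_{n^*}^\delta\|^2\sim\frac\sigma{\pi\sqrt{2L}}\int_{J_f}|f^+-f^-|^2\,d\mathcal H^{d-1}.$$

If $\sigma^2L\to\infty$, then $N\sim L/\ln(\sigma^2L)$ and $\lambda(x,p)=\sum_i|p_i|\sqrt{1-x_i^2}$. For fixed $\sigma$ this proves (1.7), and the minimax error in Theorem 3.4 is asymptotic to

$$M\big(\sqrt d\,\ln L/L\big)^s.$$

For instance, let $d=2$ and let $f$ be the indicator of $(-a,a)^2$ with $0<a<1$. Its squared error is asymptotic to $8a\sigma/(\pi\sqrt{2L})$ for narrow blur, and to $8a\sqrt{1-a^2}\,\ln L/(\pi L)$ for fixed blur. In every regime only the edges inside $\Omega$ contribute to the leading term, even when $f$ does not vanish on $\partial\Omega$.

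**Example 5.3** The deblurring experiments in [1] compare the two methods after equally many steps. If FNSIT satisfies the hypotheses of Theorem 3.3 with exponent $\theta$, then NSIT satisfies them at the same index with $\theta/2$. For an image with edges, the ratio of the squared NSIT error to the squared FNSIT error tends to $\sqrt2$ when $\sigma^2L\to0$, and to $2$ when $\sigma^2L\to\infty$. The limiting gains in peak signal-to-noise ratio are about $1.5$ dB and $3.0$ dB. Under the discrepancy principle the ratio tends to one, and FNSIT takes asymptotically half as many steps, each containing two Tikhonov solves.

## 6 Conclusion

In the regime (1.5), the resolution of Gaussian deblurring on a cube is given by (2.5) and (2.7). As $\sigma^2\ln(1/\delta)$ grows, the law passes from a uniform Fourier cut-off to a cut-off that depends on position and direction. It determines the leading term of the NSIT and FNSIT errors for every bounded $BV$ image with edges, and the minimax error on Sobolev balls.

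The results concern the continuous model with deterministic noise, and we have not estimated the remainder in (1.6). The minimax statement does not exclude that a nonlinear method does better on a particular image with edges. Pixel grids and nonseparable point spread functions, for which (2.2) is unavailable, remain to be treated.
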